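# Circular Backpropagation Networks Realize Four Patterns per Hidden Unit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ridella, Rovetta, and Zunino proved that a circular backpropagation (CBP) network with $\lfloor n/2\rfloor$ hidden units can realize any dichotomy of any $n$ points. We prove that, with the logistic activation, $(1/4+o(1))n$ units suffice for every set in every dimension. The targets are attained exactly and may be arbitrary real numbers. With $b$ outputs the bound becomes $(1+o(1))nb/(b+3)$, and for patterns in general position in $\mathbb R^d$ it becomes $(1+o(1))nb/(b+d+2)$, that is, one target value per weight. All these constants are optimal for exact realization. The proof expands the units in powers of one exponential and cancels almost all low powers by means of a matching in a divisibility graph.**

***Index Terms*—Feedforward neural networks, circular units, pattern classification, interpolation, memory capacity**

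## I. Introduction

A basic measure of the representation power of a neural model is the number of hidden units it needs, in the worst case, to fit $n$ labeled patterns. For a multilayer perceptron (MLP) with one hidden layer of threshold units, this number is $n-1$ [2]. The circular backpropagation (CBP) model of Ridella, Rovetta, and Zunino [1] supplies each hidden unit with the squared norm of the input, and their main representation theorem lowers the number to $\lfloor n/2\rfloor$. Sontag [3] obtained a comparable saving by replacing the thresholds of the MLP with sigmoids.

It is natural to ask whether the two savings multiply. An experiment in [1] fits eleven equispaced, alternately labeled points with three sigmoidal circular units, but no general result of this kind is given. We know of no published bound below $n/2-O(1)$ that holds for all pattern sets.

Smaller networks are known under assumptions on the data. Baum [4] realized dichotomies of points in general position with $\lceil n/d\rceil$ threshold units. Applied to the extended CBP input, this gives $\lceil n/(d+1)\rceil$. For real targets, Bubeck *et al.* [5] use $4\lceil n/d\rceil$ rectified linear units. Madden and Thrampoulidis [6] use about $2n/d$ smooth units for generic data, which is about twice the number suggested by counting weights. None of these results covers, for instance, a set of collinear patterns with fewer than $n/2$ units.

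The present work shows that the two savings do multiply, asymptotically, for every pattern set. It also determines the leading constant for exact realization, both for arbitrary sets and for sets in general position, with any number of outputs.

The closest method is that of [6] and [7]. There, a network with a Jacobian of full rank is subtracted from a copy of itself, and the resulting zero output is perturbed and rescaled. The copy doubles the size. We obtain the required cancellation with only a vanishing fraction of additional units.

Several tools are borrowed. Expansions of sigmoids in exponentials were used by Sussmann [9] to study the uniqueness of weights, and the exponential limit of a circular unit appears in [1, Proposition 4]. Selecting dominant terms through convex exponents is familiar from Viro's patchworking [10]. The matching is found with Turán's second-moment argument [11].

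## II. The CBP Model

### A. Units and Networks

Let $\mathcal V$ be the linear space of *stimuli*

$$v(\boldsymbol x)=w_0+\sum_{i=1}^d w_ix_i+w_{d+1}\|\boldsymbol x\|^2,\qquad \boldsymbol x\in\mathbb R^d,$$

and let $\sigma(s)=1/(1+e^{-s})$. A $\sigma$-CBP network with $h$ hidden units and $b$ outputs computes

$$f(\boldsymbol x)=\boldsymbol c_0+\sum_{j=1}^h \boldsymbol c_j\,\sigma(v_j(\boldsymbol x)),\qquad v_j\in\mathcal V,\quad \boldsymbol c_j\in\mathbb R^b. \tag{1}$$

It has $(d+2+b)h+b$ weights. An $\mathcal H$-CBP network has the Heaviside function in place of $\sigma$.

Throughout, $S\subset\mathbb R^d$ is a set of $n$ points, and functions on $S$ are measured in the maximum norm.

*Definition 1:* A network *realizes exactly* a map $\psi:S\to\mathbb R^b$ if $f=\psi$ on $S$. It *realizes a dichotomy* $\psi:S\to\{0,1\}$ if thresholding its single output gives $\psi$.

An exact realization of an indicator function realizes the corresponding dichotomy, with threshold $1/2$.

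### B. Independent Pattern Sets

*Definition 2:* The set $S$ is *$r$-independent* if arbitrary values on any $r$ or fewer of its points can be interpolated by a stimulus. It is in *general position* if $n\ge d+2$ and no $d+2$ of its points lie on a common hypersphere or hyperplane.

*Proposition 1:* Every set is 3-independent. Every set in general position is $(d+2)$-independent.

*Proof:* For the first claim it suffices, given three distinct points of $\mathbb R^d$, to find a stimulus vanishing at two prescribed ones, $\boldsymbol x'$ and $\boldsymbol x''$, but not at the third. If the points are not collinear, an affine function does this. If they are collinear, take $(\boldsymbol x-\boldsymbol x')\cdot(\boldsymbol x-\boldsymbol x'')$.

In general position, evaluation at any $d+2$ points of $S$ is injective on $\mathcal V$. It is therefore surjective, since $\dim\mathcal V=d+2$. ■

### C. Known Worst-Case Bounds

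The result to be improved is the following.

*Theorem 1 (Ridella, Rovetta, and Zunino [1, Theorem 3]):* Every dichotomy of $S$ is realized by an $\mathcal H$-CBP network with $\lfloor n/2\rfloor$ hidden units.

The same bound holds for $\sigma$-CBP networks, since steep sigmoids approximate thresholds. The next result limits any possible improvement.

*Theorem 2 (Sontag [8]):* For a logistic network architecture with $P$ weights and one thresholded output, there is a nonempty open set of samples of length $2P+2$ that cannot be shattered.

This result is quoted in [1, Theorem 5] as a sufficient condition for shattering. It is a necessary condition only, and supplies no network. Neither theorem is used in our construction.

## III. Representation Properties of the Sigmoidal CBP Network

### A. From Approximate to Exact Realization

*Definition 3:* A linear space $Z$ of maps $S\to\mathbb R^b$ is *reachable with $h$ units* if the following holds. For every compact $Q\subset Z$ and every $\varepsilon>0$, there is a continuous map $g\mapsto f_g$ on $Q$ such that $\|f_g-g\|\le\varepsilon$ and each $f_g$ is the restriction to $S$ of a network (1) with $h$ hidden units.

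*Proposition 2:* If $Z_1$ and $Z_2$ are reachable with $h_1$ and $h_2$ units, then $Z_1+Z_2$ is reachable with $h_1+h_2$ units. If the space of all maps $S\to\mathbb R^b$ is reachable with $h$ units, then every such map is realized exactly with $h$ units.

*Proof:* For the first claim, write $g=g_1+g_2$ with $g_i\in Z_i$ depending linearly on $g$, and add the two networks.

For the second, let $Q$ be the closed unit ball centered at the target $\psi$, and take $\varepsilon=1$. The continuous map $g\mapsto\psi+g-f_g$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point, at which $f_g=\psi$. ■

*Proposition 3:* For each $v_0\in\mathcal V$, the space $(\mathcal Ve^{v_0})\times(\mathbb Re^{v_0})^{b-1}$ is reachable with two units.

*Proof:* Uniformly on $S$ and for $v$ in a bounded subset of $\mathcal V$,

$$\lim_{\tau\to0}\frac{e^{v_0+\tau v}-e^{v_0}}{\tau}=ve^{v_0},\qquad \lim_{\kappa\to0^+}\frac{\sigma(v+\log\kappa)}{\kappa}=e^v .$$

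Choose $v$ linearly in the first component of the target. Fix a small $\tau$, and then replace each of the two exponentials by one unit, with $\kappa$ small. The unit approximating $e^{v_0}$ also supplies the other $b-1$ outputs. ■

### B. Cancellation of Powers

For $s<0$ we have

$$\sigma(s)=-\sum_{l\ge1}(-1)^le^{ls}. \tag{2}$$

A unit with stimulus $pz+\beta$, where $p$ is a positive integer, thus contributes only to those powers of $e^z$ whose exponents are multiples of $p$. Its output weight and its bias will be used to cancel two consecutive such powers. Almost all exponents can be paired for this purpose.

Fix an integer $K\ge3$, and put $L=\lceil\log 2K\rceil$.

*Proposition 4:* There are disjoint pairs $\{m_j,m_j+p_j\}\subset\{1,\dots,2K\}$, $j=1,\dots,J$, such that $p_j>L$ is an odd prime dividing $m_j$, and

$$K-J\le \frac{C_1K}{\sqrt{\log\log K}},$$

where $C_1$ is an absolute constant.

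The proof is given in the Appendix. Let $M$ be the union of the pairs. Each pair contains exactly one even number, which we write as $2s_j$. The numbers $s_j$ are distinct, they lie in $\{1,\dots,K\}$, and $p_j$ divides $s_j$. Put $M'=\{s_1,\dots,s_J\}$.

Let $\Lambda$ be the set of multiples of $L$ in $[0,2K]$. For $q>1$, $\theta=(\gamma,\beta)\in\mathbb R^J\times\mathbb R^J$, and $m\ge1$, define

$$B(m)=\sum_{k\in\Lambda}q^{2km-k^2},\qquad 
E_j(m;\theta)=\begin{cases}\exp(\gamma_j+\beta_jm/p_j)&\text{if }p_j\mid m,\\0&\text{otherwise,}\end{cases}$$

$$A_m(\theta)=\sum_{j=1}^JE_j(m;\theta)-B(m). \tag{3}$$

Up to sign, the $A_m$ will be the series coefficients of a network with $J+|\Lambda|$ units.

*Proposition 5:* For all sufficiently large $q$ there is a point $\theta^*$ such that:

1. $A_m(\theta^*)=0$ for all $m\in M$;
2. the $2J\times2J$ Jacobian of $(A_m)_{m\in M}$ is invertible at $\theta^*$;
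3. the $J\times J$ matrix $(E_j(m;\theta^*))_{m\in M',\,j\le J}$ is invertible.

*Proof:* All limits are for $q\to\infty$ with $K$ fixed. For $1\le m\le2K$,

$$\log_qB(m)\to m^2-\Delta(m),\qquad \Delta(m)=\min_{k\in\Lambda}(m-k)^2\in[0,L^2]. \tag{4}$$

For $m$ in the $j$th pair, put $\xi_m=\log(E_j(m;\theta)/B(m))$. For each $q$, the map $\theta\mapsto\xi\in\mathbb R^M$ is an invertible affine change of variables. If $m=m_j+ip_j$ lies in $\{1,\dots,2K\}$, then

$$\frac{E_j(m;\theta)}{B(m)}=\rho_{j,m}\,e^{(1-i)\xi_{m_j}+i\xi_{m_j+p_j}},\qquad 
\rho_{j,m}=\frac{B(m_j)^{1-i}B(m_j+p_j)^i}{B(m)}.$$

By (4),

$$\log_q\rho_{j,m}\to-i(i-1)p_j^2-(1-i)\Delta(m_j)-i\Delta(m_j+p_j)+\Delta(m).$$

For $i\notin\{0,1\}$, the last three terms sum to at most $\max(i,1-i)L^2\le i(i-1)L^2$. Since $p_j>L$, the limit is negative, and so $\rho_{j,m}\to0$.

The pairs are disjoint. Hence, for $m\in M$,

$$\frac{A_m}{B(m)}=e^{\xi_m}-1+\sum_{\substack{j,\ i\notin\{0,1\}\\ m=m_j+ip_j}}\rho_{j,m}\,e^{(1-i)\xi_{m_j}+i\xi_{m_j+p_j}}. \tag{5}$$

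Regard the finitely many $\rho_{j,m}$ in (5) as parameters. When they are all zero, the right-hand sides vanish at $\xi=0$, and their Jacobian there is the identity. For large $q$, the implicit function theorem gives a common zero $\xi(q)\to0$ with invertible Jacobian. The corresponding $\theta^*$ satisfies 1) and 2).

To prove 3), note that $m_j$ equals $2s_j$ or $2s_j-p_j$, so that $(m_j+p_j)^2-m_j^2=4s_jp_j\pm p_j^2$. From (4) and $\xi(q)\to0$ we obtain

$$\frac{\beta_j^*}{\log q}=\log_q\frac{E_j(m_j+p_j;\theta^*)}{E_j(m_j;\theta^*)}\to4s_jp_j+\zeta_j,\qquad|\zeta_j|\le p_j^2+L^2<2p_j^2 .$$

Multiply row $m$ of the matrix in 3) by $q^{-2m^2}$, and then divide column $j$ by its entry in row $s_j$. Any other nonzero entry of that column lies in a row $m=s_j+ip_j$ with $i\ne0$. Its logarithm to base $q$ tends to

$$i(4s_jp_j+\zeta_j)-2\big((s_j+ip_j)^2-s_j^2\big)=i\zeta_j-2i^2p_j^2<0.$$

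With the rows ordered as $s_1,\dots,s_J$, the rescaled matrix therefore tends to the identity. ■

From now on, $q$ and $\theta^*$ are fixed. Since $\partial A_m/\partial\beta_j=(m/p_j)E_j(m;\theta)$, the matrices

$$\big(E_j(m;\theta)\big)_{m\in M',\,j\le J}\quad\text{and}\quad\Big(\frac{\partial A_m}{\partial\beta_j}(\theta)\Big)_{m\in M',\,j\le J} \tag{6}$$

both have bounded, continuous inverses for $\theta$ near $\theta^*$.

### C. The Space Reached by a Group of Units

For $t\in\mathcal V$, define the following spaces of functions on $S$:

$$U(t)=\sum_{m=1}^K\mathcal Ve^{mt}+\sum_{m=K+1}^{2K}\mathbb Re^{mt},\qquad W(t)=\sum_{m=1}^K\mathbb Re^{mt}.$$

*Proposition 6:* There is an absolute constant $C$ such that, for every $t\in\mathcal V$, the space $U(t)\times W(t)^{b-1}$ is reachable with at most $K(1+C/\sqrt{\log\log K})$ units.

*Proof:* Put $y=e^t$. The exponents not controlled by Proposition 5 form the set

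$$X=(\{1,\dots,2K\}\setminus M)\cup(\{1,\dots,K\}\setminus M'),$$

and $|X|\le3(K-J)$. By Propositions 2 and 3, the space

$$Y=\sum_{m\in X}(\mathcal Vy^m)\times(\mathbb Ry^m)^{b-1}$$

is reachable with $2|X|$ units. We first approximate the targets modulo $Y$.

Let $g=(g_1,\dots,g_b)$ range over a compact subset $Q$ of $U(t)\times W(t)^{b-1}$. Write

$$g_1=\sum_{m=1}^Kv_my^m+\sum_{m=K+1}^{2K}a_my^m,\qquad g_o=\sum_{m=1}^Ka_{o,m}y^m\quad(2\le o\le b),$$

where the stimuli $v_m$ and the real coefficients depend linearly on $g$. Let $\delta>0$ be small. Every $O(\cdot)$ below refers to $\delta\to0$, with $K,q,t,S,Q$ fixed, and is uniform over $Q$ and $S$.

Put $z=t+\log\delta$. We use the $|\Lambda|+J$ hidden units

$$\sigma(z+2k\log q)\quad(k\in\Lambda),\qquad \sigma(p_jz+\beta_j+u_j)\quad(1\le j\le J).$$

The point $\theta=(\gamma,\beta)$ and the stimuli $u_j\in\mathcal V$ will be chosen below and will remain bounded. For small $\delta$, all these units then have negative stimuli on $S$. Since each $p_j$ is odd, (2) gives

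$$\begin{aligned}F_1&:=\sum_{k\in\Lambda}q^{-k^2}\sigma(z+2k\log q)-\sum_{j}e^{\gamma_j}\sigma(p_jz+\beta_j+u_j)\\&\phantom{:}=\sum_{m\ge1}(-\delta y)^mA_m(\gamma,\beta+u),\end{aligned} \tag{7}$$

pointwise on $S$, where $u=(u_1,\dots,u_J)$. For bounded arguments, $|A_m|$ and $E_j(m;\cdot)$ are at most $R^m$ for some constant $R$. In particular, the terms of (7) with $m>2K$ sum to $O(\delta^{2K+1})$.

*Choice of $\theta$.* Put $\eta=\delta^{2K+1/2}$. For $m\in M$ we require

$$A_m(\theta)=\begin{cases}0&\text{if }m\le K,\\ \eta(-\delta)^{-m}a_m&\text{if }m>K.\end{cases} \tag{8}$$

The right-hand sides are $O(\delta^{1/2})$. By Proposition 5 and the inverse function theorem, (8) has a solution $\theta=\theta^*+O(\delta^{1/2})$ that is continuous in $g$.

*Choice of $u$.* Define the stimuli $D_m=\sum_j(\partial A_m/\partial\beta_j)(\theta)\,u_j$. We require

$$D_m=\eta(-\delta)^{-m}v_m\qquad(m\in M'). \tag{9}$$

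The second matrix in (6) is invertible, so (9) determines $u\in\mathcal V^J$, continuously in $g$. Since $m\le K$ in (9), we have $u=O(\delta^{K+1/2})$.

*The first output.* Taylor's formula gives $A_m(\gamma,\beta+u)=A_m(\theta)+D_m+O(\delta^{2K+1})$ for $m\le2K$. Thus

$$F_1=\sum_{m=1}^{2K}(-\delta y)^m\big(A_m(\theta)+D_m\big)+O(\delta^{2K+1}).$$

The terms of this sum are of three kinds.

- If $m\notin X$ and $m\le K$, then $m\in M\cap M'$. By (8) and (9), the term equals $\eta v_my^m$.
- If $m\notin X$ and $m>K$, then $m\in M$. By (8) and the bound on $u$, the term equals $\eta a_my^m+O(\delta^{2K+3/2})$.
- If $m\in X$, the term belongs to $\mathcal Vy^m$, as does the corresponding term of $g_1$.

Hence $F_1/\eta-g_1$ is an element of $\sum_{m\in X}\mathcal Vy^m$, continuous in $g$, plus $O(\delta^{1/2})$.

*The other outputs.* For $o\ge2$, use the first matrix in (6) to solve

$$\sum_jc_{o,j}E_j(m;\theta)=(-\delta)^{-m}a_{o,m}\qquad(m\in M').$$

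The solution is continuous in $g$ and is $O(\delta^{-K})$. With the same hidden units, form

$$F_o:=-\sum_jc_{o,j}e^{\gamma_j}\sigma(p_jz+\beta_j+u_j)=\sum_{m\ge1}(-\delta y)^m\sum_jc_{o,j}E_j(m;\gamma,\beta+u).$$

The terms with $m>K$ sum to $O(\delta)$. Replacing $u$ by zero in the other terms changes them by $O(\delta^{3/2})$. After this replacement, a term with $m\in M'$ equals $a_{o,m}y^m$, and each remaining term is a constant multiple of $y^m$ with $m\in X$. Hence $F_o-g_o$ is an element of $\sum_{m\in X}\mathbb Ry^m$, continuous in $g$, plus $O(\delta)$.

*Removal of the exceptional terms.* We have shown that

$$(F_1/\eta,F_2,\dots,F_b)=g+\phi_\delta(g)+O(\delta^{1/2}),$$

where $\phi_\delta:Q\to Y$ is continuous. Given $\varepsilon>0$, fix $\delta$ so that the last term has norm at most $\varepsilon/2$. The set $-\phi_\delta(Q)$ is compact in $Y$. A further $2|X|$ units therefore approximate $-\phi_\delta(g)$ within $\varepsilon/2$, continuously in $g$.

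The total number of units is

$$J+|\Lambda|+2|X|\le K+\frac{2K}{L}+1+6(K-J),$$

and Proposition 4 gives the stated bound. ■

### D. The Number of Hidden Units

It remains to show that spaces of this form contain all functions on $S$.

*Proposition 7:* Let $S$ be $r$-independent, and let $t\in\mathcal V$ be injective on $S$. Let $\alpha_1<\dots<\alpha_I$ be real numbers. For each $i$, let either $Z_i=\mathcal V$ and $r_i=r$, or $Z_i=\mathbb R$ and $r_i=1$. If $\sum_ir_i\ge n$, then

$$\sum_iZ_ie^{\lambda\alpha_it}=\mathbb R^S$$

for all sufficiently large $\lambda$.

*Proof:* Order $S$ by increasing $t$, and divide it into consecutive nonempty blocks $S_1,\dots,S_{I'}$ with $I'\le I$ and $|S_i|\le r_i$. Choose $\tau_i$ strictly between the values of $t$ on $S_i$ and those on $S_{i+1}$. Define affine functions $\ell_i$, of slope $\alpha_i$, by

$$\ell_1(s)=\alpha_1s,\qquad\ell_{i+1}(s)-\ell_i(s)=(\alpha_{i+1}-\alpha_i)(s-\tau_i).$$

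For $\boldsymbol x'\in S_k$, the number $\ell_i(t(\boldsymbol x'))$ has a strict maximum at $i=k$.

For each $\boldsymbol x\in S_i$, choose $v_{\boldsymbol x}\in Z_i$ equal to one at $\boldsymbol x$ and to zero on the rest of $S_i$. Consider the $n\times n$ matrix with entries

$$v_{\boldsymbol x}(\boldsymbol x')\exp\big(\lambda\ell_i(t(\boldsymbol x'))-\lambda\ell_k(t(\boldsymbol x'))\big),\qquad \boldsymbol x\in S_i,\ \boldsymbol x'\in S_k.$$

It tends to the identity as $\lambda\to\infty$. Up to positive row and column factors, it is the matrix of values of the $n$ functions $v_{\boldsymbol x}e^{\lambda\alpha_it}$. These functions therefore form a basis of $\mathbb R^S$ for large $\lambda$. ■

We can now state the main result.

***Theorem 3:*** *There is an absolute constant $C$ with the following property. Let $S\subset\mathbb R^d$ be an $r$-independent set of $n$ points, let $b\ge1$, and let $K\ge3$ be an integer with $n\le(r+b)K$. Then every map $\psi:S\to\mathbb R^b$ is realized exactly by a $\sigma$-CBP network with at most*

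$$bK\left(1+\frac{C}{\sqrt{\log\log K}}\right)$$

*hidden units.*

*Proof:* Choose a linear function $t$ that is injective on $S$, and positive numbers $\nu_1,\dots,\nu_b$ with pairwise irrational ratios. Put $t_o=\lambda\nu_ot$. For each $o$, apply Proposition 6 to $t_o$, with output $o$ in the role of the first output. By Proposition 2, the space

$$\prod_{o=1}^b\Big(U(t_o)+\sum_{o'\ne o}W(t_{o'})\Big) \tag{10}$$

is reachable with the stated number of units.

The numbers $m\nu_o$, for $1\le m\le 2K$ and $1\le o\le b$, are all distinct. Each factor of (10) thus has the form considered in Proposition 7, with $K$ spaces equal to $\mathcal V$ and $K+(b-1)K$ spaces equal to $\mathbb R$. Here $\sum_ir_i=(r+b)K\ge n$. For large $\lambda$, every factor is therefore $\mathbb R^S$. The second part of Proposition 2 completes the proof. ■

*Corollary 1:* For every $d$ and every set $S$ of $n$ points in $\mathbb R^d$, each dichotomy of $S$, and indeed each real function on $S$, is realized exactly by a $\sigma$-CBP network with at most

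$$\frac n4+O\!\left(\frac{n}{\sqrt{\log\log n}}\right)$$

hidden units, where the implied constant is absolute. With $b$ outputs, it suffices to use

$$(1+o(1))\frac{nb}{b+3}\ \text{ units for arbitrary sets},\qquad(1+o(1))\frac{nb}{b+d+2}\ \text{ units in general position}.$$

The two error terms tend to zero as $n/(b+3)\to\infty$ and as $n/(b+d+2)\to\infty$, respectively.

*Proof:* By Proposition 1, Theorem 3 applies with $r=3$ or $r=d+2$. Take $K=\lceil n/(r+b)\rceil$. ■

## IV. Optimality and Comparison with Other Units

### A. Optimality of the Constants

The matching lower bounds are dimension counts, in the manner of [3], [6], and [8].

*Theorem 4:* The following bounds hold for $\sigma$-CBP networks with $h$ hidden units.

1. Suppose that the restrictions of the stimuli to $S$ form a space of dimension $r$. If every map $S\to\mathbb R^b$ is realized exactly, then $h\ge(n-1)b/(r+b)$.
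2. Fix labels $\psi_1,\dots,\psi_n\in\{0,1\}$, not all equal. If $h<(n-1)/(d+3)$, then for almost every $(\boldsymbol x_1,\dots,\boldsymbol x_n)\in\mathbb R^{nd}$ no single-output network satisfies $f(\boldsymbol x_i)=\psi_i$ for all $i$.

*Proof:* In 1), the values of (1) on $S$ are a smooth function of $(r+b)h+b$ real parameters. The image has measure zero in $\mathbb R^{nb}$ if this number is less than $nb$.

In 2), the network has $P=(d+3)h+1<n$ weights. A solution $f$ is analytic and nonconstant, so $f-\psi_i$ vanishes to finite order at $\boldsymbol x_i$. Some partial derivative of $f-\psi_i$, possibly of order zero, therefore vanishes at $\boldsymbol x_i$ and has nonzero gradient there.

Fix one such choice of derivative for each $i$. The $i$th equation involves no pattern other than $\boldsymbol x_i$, so the $n$ equations have independent differentials wherever these gradients are nonzero. There they define a manifold of dimension $P+nd-n<nd$ in the space of weights and patterns. Its projection to $\mathbb R^{nd}$ has measure zero, and there are only countably many choices of derivatives. ■

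Part 1) applies with $r=3$ to every collinear set of at least three points, and with $r=d+2$ to every set in general position. All the leading constants in Corollary 1 are therefore optimal. Part 2), applied to the restriction of the network to a line, shows that $1/4$ remains optimal when only indicator functions must be realized exactly.

If only the thresholded output matters, a gap remains. On a line the network has $4h+1$ weights, so Theorem 2 shows that $h\ge(n-3)/8$ is necessary in the worst case. Corollary 1 narrows the range for the leading constant of this problem from $[1/8,1/2]$ to $[1/8,1/4]$. We do not determine its value.

### B. Threshold and Gaussian Units

The gain depends on the activation. Consider $n$ collinear points with alternating labels. A circular threshold unit changes state at most twice along the line, so an $\mathcal H$-CBP network needs $2h\ge n-1$. Thus Theorem 1 cannot be improved with Heaviside units.

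Gaussian radial basis functions have the same limitation. A nonzero linear combination of $k$ univariate Gaussians with distinct variances has at most $2(k-1)$ real zeros [12]. Given a Gaussian network that classifies the alternating points, shift its bias so that the outputs have strictly alternating signs. These signs persist when the bias is replaced by a sufficiently wide Gaussian and the widths are perturbed to be distinct. Hence again $2h\ge n-1$.

In the worst case, the logistic CBP network thus needs asymptotically at most half as many hidden units as either of these models.

## V. Concluding Remarks

A logistic circular unit accounts, asymptotically, for four arbitrary patterns, and for $d+3$ patterns in general position. For exact realization, neither number can be increased.

The construction uses only that the stimuli form a finite-dimensional linear space which contains the constants and interpolates any $r\ge2$ patterns. It therefore applies to other families of stimuli as well. For the logistic MLP on points in affine general position, where $r=d+1$, it gives $(1+o(1))nb/(b+d+1)$ units. For wide logistic networks, this closes the factor of about two left in [6].

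The results concern representation. The weights may be very large, and no claim is made that backpropagation finds them. The error term also decreases slowly, so Corollary 1 improves on Theorem 1 only for large $n$. Whether $n/4+O(1)$ units always suffice remains open.

## Appendix: Pairing the Exponents

*Proof of Proposition 4:* We may assume that $K$ is large, since bounded values of $K$ are covered by taking $J=0$ and increasing $C_1$. Put $N=2K$, let $\mathcal P$ be the set of primes in $(L,N]$, and let $\mu=\sum_{p\in\mathcal P}1/p$. These primes are odd. Mertens' estimate $\sum_{p\le x}1/p=\log\log x+O(1)$ [13] gives $\mu\sim\log\log K$.

Let $\omega(m)$ be the number of primes of $\mathcal P$ dividing $m$. Counting multiples of one prime and of two distinct primes, we get

$$\sum_{m\le N}\omega(m)=\sum_{p\in\mathcal P}\lfloor N/p\rfloor\ge N(\mu-1),\qquad\sum_{m\le N}\omega(m)^2\le N(\mu^2+\mu).$$

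Thus $\sum_{m\le N}(\omega(m)-\mu)^2\le3N\mu$, and the Cauchy–Schwarz inequality yields

$$\sum_{m\le N}|\omega(m)-\mu|\le N\sqrt{3\mu}. \tag{11}$$

Form a graph on $\{1,\dots,N\}$ by joining $m$ to $m+p$ whenever $p\in\mathcal P$ divides $m$ and $m+p\le N$. Every edge joins numbers of opposite parity, so the graph is bipartite. It has

$$\sum_{p\in\mathcal P}(\lfloor N/p\rfloor-1)\ge N(\mu-2)$$

edges, and the degree of $m$ is at most $2\omega(m)$. By (11), deleting at most $2N\sqrt{3\mu}$ edges makes every degree at most $\lceil2\mu\rceil$.

König's theorem states that the edges of a bipartite graph of maximum degree $D$ can be partitioned into $D$ matchings [14]. One matching in the remaining graph therefore has at least

$$\frac{N(\mu-2-2\sqrt{3\mu})}{2\mu+1}=K\big(1-O(\mu^{-1/2})\big)$$

edges. These are the required pairs. ■
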